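\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dh}{\hat{D}}
\newcommand{\Dha}{\hat{D}_\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Resilient Classification:\\ How Large a Model Must Be to Withstand Attacks on Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers in cyber-physical systems are learned from data that an attacker may partly control. On linearly separable data, convex-loss linear classification is known to fail under such attacks, and preprocessing and neural networks have been proposed as remedies. We determine how large a model these remedies need. Our analysis covers every algorithm whose parameters depend continuously on the training data, whatever its architecture, loss, or running time. Gradient descent on a smooth network with a fixed seed is an example.

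Suppose there are $n$ examples per class in $\R^d$, separable with margin $\gamma$, and that a constant fraction can be tampered with. We prove that every such algorithm with at most $c\,d\min\{n,d,\gamma^{-2}\}$ parameters can be made to misclassify an entire class of the clean data. Thus $\Omega(d^2)$ parameters can be necessary for a task that needs only $d$ in the absence of an attacker. Conversely, when $d\ge\gamma^{-8}$, we construct a continuous algorithm with $O(d/\gamma^2)$ parameters that tolerates any fixed tampered fraction below $1/3$. In high dimension and for large samples, the model size needed for resilience is therefore $\Theta(d/\gamma^2)$.
\end{abstract}

\section{Introduction}

Vehicles, medical devices, and other cyber-physical systems (CPS) increasingly act on the output of learned classifiers. Their training data comes from sensors and networks that can be compromised. A designer therefore has to choose a model and a training procedure that remain useful when part of the data has been replaced.

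Park, Weimer, and Lee~\cite{PWL} formalized this task for linearly separable data. They showed that one tampered point can make a convex-loss linear classifier misclassify a whole class. They also showed that $0$-$1$ loss minimization with a majority constraint avoids this failure whenever less than half of each class is tampered with. That algorithm is a mixed integer program. As practical countermeasures, they suggested preprocessing and more complex models such as neural networks, and they left the analysis of these open.

It is not feasible to analyze such countermeasures one at a time, since any loss can be combined with any architecture and any preprocessing. Many of them, however, share one property: the learned parameters are a continuous function of the training data. We show that this property alone forces a resilient model to be large, and we find the size that it forces.

Let $\eta$ be the tampered fraction, $d$ the number of features, and $\gamma$ the margin of the clean data. For large training sets, every continuous algorithm needs
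\[
\Omega\big(d\cdot\min\{\eta d,\ \eta^2/\gamma^2\}\big)
\]
parameters merely to avoid losing a whole class. The cause is not a lack of expressive power, because the clean data is classified perfectly by a linear function with $d$ parameters. The bound also needs no computational assumption. Tampering enlarges the set of possible training sets so that it contains a sphere of very high dimension, on which opposite points have opposite labels. A small continuous model must confuse two opposite points.

The contributions of this work are:
(i) a lower bound on the size of every resilient continuous algorithm, which is to our knowledge the first that is superlinear in $d$;
(ii) a lower bound on the width of the first layer of a resilient network, which holds even for a constant margin;
(iii) a resilient continuous algorithm whose size matches (i) up to a constant factor in high dimension, for fixed $\eta$; and
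(iv) an extension of (i) to random samples and test error.

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:setup} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} states the matching construction. Section~\ref{sec:case} evaluates the bounds for two applications, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

This section reviews work on tampered data (Section~\ref{sec:rel1}) and on lower bounds for model size (Section~\ref{sec:rel2}).

\subsection{Learning with Tampered Data}\label{sec:rel1}

Kearns and Li~\cite{KL} established the basic limits of learning with malicious errors. We use the attack model of~\cite{PWL}, which gives each class its own budget. For halfspaces with margin $\gamma$, Long and Servedio~\cite{LS} showed that minimizing a convex surrogate tolerates only an $O(\gamma)$ rate of malicious noise. Hoang~\cite{Hoang} showed that two robust gradient aggregators fail for high-dimensional linear and logistic regression. These last two results concern particular ways of training a linear model. Ours apply to nonconvex losses and nonlinear models, and they quantify what a larger model can gain.

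\subsection{Lower Bounds on Model Size}\label{sec:rel2}

Bubeck and Sellke~\cite{BS} proved that fitting $n$ noisy labels with a Lipschitz function requires about $nd$ parameters; see~\cite{vB} for classifiers. Garg et al.~\cite{Garg} derived overparameterization from computational constraints on specially designed tasks. The robustness studied in these works is to perturbations at test time. Here the attack occurs during training, and a single linear function is already a robust classifier for the clean data.

The closest work in method is topological. DeVore, Howard, and Micchelli~\cite{DHM} used the Borsuk--Ulam theorem to bound the number of continuously selected parameters in approximation theory. Topological arguments also underlie lower bounds on replicability~\cite{CMY}. Chornomaz, Moran, and Waknine~\cite{CMW} used them to show that reducing a realizable classification task to convex optimization needs dimension at least the VC dimension. See~\cite{BHHLT} for list replicability of large-margin halfspaces, and~\cite{Zhang} for product bounds for finite sign matrices. We take the antipodal argument from this line of work. On untampered separable data no such argument can require more than $d$ parameters, because $d$ suffice. Our superlinear bound comes from the attacker.

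\section{Setup for Continuous Classification}\label{sec:setup}

This section defines the algorithms (Section~\ref{sec:alg}), the attacker (Section~\ref{sec:att}), and the measure of resilience (Section~\ref{sec:met}).

We write $\|\cdot\|$ for the Euclidean or operator norm, $B^d$ for the closed unit ball of $\R^d$, and $S^q$ for the unit sphere of $\R^{q+1}$. We set $u_+=\max\{u,0\}$ and $\sign(0)=+1$. Logarithms are natural. Throughout, $d\ge2$ and $0<\gamma\le1$. Table~\ref{tab:not} lists the main symbols.

\begin{table}[ht]
\centering
\begin{tabular}{c||l}
\toprule
symbol & description\\ \midrule
$d$ & number of features\\
$n$ & number of examples in each class\\
$\gamma$ & margin of the clean data\\
$\alpha,\ \eta=\alpha/n$ & number and fraction of tampered examples per class\\
$\Dh,\ \Dha$ & clean and tampered training data\\
$p$ & number of model parameters\\
$V$ & worst-case error rate on a class\\
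\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\subsection{Continuous Classification Algorithms}\label{sec:alg}

A training set $D\in(B^d)^{2n}$ consists of positive examples $x_1^+,\dots,x_n^+$ and negative examples $x_1^-,\dots,x_n^-$. Its \emph{signed examples} are $z_j^+=x_j^+$ and $z_j^-=-x_j^-$. It is \emph{$\gamma$-separable} if some unit vector $h$ satisfies $h^\top z\ge\gamma$ for every signed example $z$. An offset can be represented by a constant feature.

\begin{definition}[continuous algorithm]
A classification algorithm with $p$ parameters is a pair $P=(\theta,f)$ of a training map $\theta:(B^d)^{2n}\to\R^p$ and a model $f:\R^p\times B^d\to\R$. On input $D$ it returns the classifier $x\mapsto\sign f(\theta(D),x)$. It is \emph{continuous} if $\theta$ and $f$ are continuous.
\end{definition}

No Lipschitz bound is assumed. Only the parameters kept in the final model are counted, and training may use unlimited time and memory. Examples include:
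\begin{itemize}
\item minimization of a continuous convex loss with a strongly convex regularizer;
\item any fixed number of gradient steps on a continuously differentiable loss, with the initialization, batch order, and added noise fixed;
\item such gradient methods combined with feature saturation, gradient clipping, continuous reweighting, or coordinatewise medians and trimmed means of gradients.
\end{itemize}
Exact $0$-$1$ loss minimization, hard outlier removal, and updates that use a discontinuous derivative, such as that of ReLU, are generally not continuous.

\subsection{Attacker Capabilities}\label{sec:att}

We use the bounded feature attack of~\cite{PWL}, with equal budgets for the two classes.

\begin{definition}[bounded feature attack]
Let $1\le\alpha<n$ be an integer. A training set $\Dha$ is an \emph{$\alpha$-attack} on $\Dh$ if it is obtained by replacing at most $\alpha$ positive and at most $\alpha$ negative examples.
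\end{definition}

The attacker knows the data and the algorithm, including any seed. Confining the attacker to $B^d$ only strengthens our lower bounds. It costs nothing in the upper bound, since inputs can first be projected onto $B^d$.

\subsection{Resilience Metric}\label{sec:met}

\begin{definition}[resilience metric, after~\cite{PWL}]
Let $\hat R^+(g\mid\Dh)$ and $\hat R^-(g\mid\Dh)$ be the fractions of positive and of negative examples of $\Dh$ that a classifier $g$ misclassifies. Then
\[
V(P)=\max_{\Dh,\Dha}\ \max\big\{\hat R^+(P(\Dha)\mid\Dh),\ \hat R^-(P(\Dha)\mid\Dh)\big\},
\]
where $\Dh$ ranges over $\gamma$-separable training sets and $\Dha$ over $\alpha$-attacks on $\Dh$. The algorithm is \emph{resilient} if $V(P)<1$ and \emph{perfectly attackable} if $V(P)=1$.
\end{definition}

Resilience is a very weak requirement. It asks only that one clean example of each class be classified correctly.

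\section{Problem Formulation}\label{sec:problem}

\begin{problem}[model size for resilient classification]
Given $d$, $n$, $\alpha$, and $\gamma$, find the least number $p^*$ of parameters of a resilient continuous algorithm.
\end{problem}

If either the attacker or continuity is removed, $d$ parameters suffice. Without an attacker, take the point of least norm in the convex hull of the signed examples. It depends continuously on the data and separates every $\gamma$-separable set. Without continuity, the majority $0$-$1$ loss algorithm of~\cite{PWL} is resilient for all $\eta<1/2$. The next section shows that the two requirements together cost much more.

\section{Resilience of Small Models}\label{sec:lower}

We first treat arbitrary architectures (Section~\ref{sec:any}) and then networks with a narrow first layer (Section~\ref{sec:narrow}).

\subsection{Arbitrary Architectures}\label{sec:any}

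\begin{theorem}\label{thm:lower}
Let $\kappa=\min\{\eta^2n,\ \eta d,\ \eta^2/\gamma^2\}$, and let $P=(\theta,f)$ have $p\le\kappa d/700$ parameters.
\begin{enumerate}
\item[(i)] If $P$ is continuous, then $P$ is perfectly attackable.
\item[(ii)] If $\theta$ is continuous and $f$ is arbitrary, then $V(P)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Write $m$ signed examples as the rows of an $m\times d$ matrix. If its rank is at least $m-r$, then after a normalization all but $2r$ rows are separable with margin about $\sqrt r/m$. Matrices of smaller rank have codimension about $rd$, so a sphere of that dimension avoids them. On this sphere, the Borsuk--Ulam theorem gives two oppositely labeled training sets with the same learned parameters, which proves (ii). For (i), we simultaneously solve a fixed-point problem that moves the positive class to the lowest-scoring rows and the negative class to the highest-scoring rows. See Appendix~\ref{app:lower} for the full proof.
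\end{proof}

For fixed $\eta$, the bound is $\Omega(d\min\{n,d,\gamma^{-2}\})$. If $n\le\min\{d,\gamma^{-2}\}$, a resilient model must therefore be as large as its training set, up to a constant factor. The theorem also limits the tampered fraction that a model of a given size can tolerate. With $p=Ld$ parameters and large $n$, resilience requires $\eta=O(\gamma\sqrt L+L/d)$.

\subsection{Networks with a Narrow First Layer}\label{sec:narrow}

Many classifiers have the form $x\mapsto g(Wx)$ with $W\in\R^{k\times d}$. Examples are networks whose first layer has $k$ units and methods that begin with a learned linear reduction of dimension. For these, a large margin does not help.

\begin{proposition}\label{prop:width}
Suppose that $P$ returns $x\mapsto g_D(W(D)x)$, where $W(D)\in\R^{k\times d}$ is continuous in $D$ and does not depend on the order of the examples within a class. The map $g_D:\R^k\to\{\pm1\}$ may be arbitrary. Let $\nu$ be a prime dividing $n$. If
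\[
\eta\ge\frac1\nu,\qquad \gamma\le\frac1{\nu-1},\qquad 1\le k\le\frac d{\nu-1}-1,
\]
then $P$ is perfectly attackable.
\end{proposition}

\begin{proof}[Proof sketch]
Place the signed examples at the $\nu$ vertices of a regular simplex. Dold's theorem shows that some rotation of the simplex lies in the kernel of the matrix learned from it. See Appendix~\ref{app:width} for the full proof.
\end{proof}

At $\eta=1/\nu$, the first layer thus needs about $\eta d$ units and $\eta d^2$ weights, even when the margin is as large as $\eta$. Later layers cannot compensate, however they are trained.

\section{Resilient Continuous Classification}\label{sec:upper}

This section constructs a resilient continuous algorithm (Section~\ref{sec:vote}) and compares its size with the lower bound (Section~\ref{sec:law}).

\subsection{Resilience of Sparse Voting}\label{sec:vote}

The algorithm has three steps. It first removes the directions in which the data has a small second moment. It then selects, continuously, a sparse weighted vote of linear classifiers that have small loss on both classes. Finally, it stores the outcome of both steps as a short list of linear measurements.

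\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. For all $d$ and $\gamma$, there is a continuous algorithm $P$ with $V(P)\le3\eta+\eps$ for all $n$ and $\alpha$, whose number of parameters is at most
\[
C_\eps\,\frac d{\gamma^2}\quad\text{if }d\ge\gamma^{-8},
\qquad\text{and}\qquad
C_\eps\,d^4\log^3\frac d\gamma\quad\text{in general}.
\]
With the same training map and a discontinuous $f$, the output can be a linear classifier with $V\le2\eta+\eps$.
\end{theorem}

\begin{proof}[Proof sketch]
The first step leaves $O(\gamma^{-2})$ directions and preserves the margin of most examples. A continuous selection must then give weight to several candidates wherever they tie, so the difficulty is to limit the size of ties. We perturb the losses of the candidates once, independently of the data, so that no training set produces a tie among more than $O(d/\gamma^2)$ leading candidates. See Appendix~\ref{app:upper} for the full proof.
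\end{proof}

The algorithm does not need to know $\alpha$. It is an existence result, and we make no claim about its running time. It escapes Proposition~\ref{prop:width} because it stores measurements of a low-rank $d\times d$ matrix and never chooses a basis for the retained directions.

\subsection{The Size of Resilient Models}\label{sec:law}

\begin{corollary}\label{cor:law}
Fix $\eta\in(0,1/3)$. If $d\ge\gamma^{-8}$, or if $n\le\min\{d,\gamma^{-2}\}$, then
\[
p^*=\Theta\big(d\cdot\min\{n,\gamma^{-2}\}\big).
\]
If $n\ge d$ and $\gamma\le d^{-1/2}$, then $p^*=\Omega(d^2)$ and $p^*=O(d^4\log^3(d/\gamma))$. All constants depend only on $\eta$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds, since $\kappa\ge\eta^2\min\{n,d,\gamma^{-2}\}$. For the upper bounds, apply Theorem~\ref{thm:upper} with $\eps=(1-3\eta)/2$. We also have $p^*\le2nd$: the training map can store $D$, and the model can project its parameters onto $(B^d)^{2n}$ and run the algorithm of Theorem~\ref{thm:upper}.
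\end{proof}

In high dimension, a constant factor in model size therefore separates the loss of a whole class from error $3\eta+\eps$ on both classes.

\section{Case Study}\label{sec:case}

We evaluate the lower bounds at the input sizes of two CPS applications. The figures concern worst-case separable data of these sizes. They are not experiments on real datasets.

\textbf{Medical data.} The arrhythmia dataset from which~\cite{PWL} draws its case study has $279$ features. Take $\nu=11$ and let $n$ be a multiple of $11$. By Proposition~\ref{prop:width}, a smooth network trained by full-batch gradient descent is perfectly attackable if its first layer has at most $26$ units. The attack changes one example in eleven, and the clean data has margin $0.1$.

\textbf{Image data.} A $224\times224$ color image has $d=150{,}528$ features. Let $n=10^6$, $\eta=0.1$, and $\gamma=3\cdot10^{-4}$. The conditions~\eqref{eq:cond} in the proof of Theorem~\ref{thm:lower} hold with $m=40{,}000$, $r=600$, and $p=6.6\cdot10^7$. Hence every continuous algorithm with at most $66$ million parameters is perfectly attackable. This is more than $400$ times the size of the linear classifier that fits the clean data.

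\section{Conclusions}\label{sec:concl}

Continuous training can withstand attacks on separable data, but only with a model much larger than the clean task requires. For a fixed tampered fraction, high dimension, and large samples, the necessary and sufficient size is $\Theta(d/\gamma^2)$.

\textbf{Countermeasures.} Below the size in Theorem~\ref{thm:lower}, no change of loss, architecture, or preprocessing helps as long as the algorithm stays continuous. A designer must enlarge the model, include a discontinuous step, keep the training randomness secret, or assume more about the clean data. Our lower bounds do not address the last three options.

\textbf{Future work.} For small margins and large samples, a gap remains between $d^2$ and roughly $d^4$. The right dependence on $\eta$ as $\eta\to0$ is also open, as is the size needed by continuous algorithms for $1/3\le\eta<1/2$.

\appendix
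\section*{Appendices}

\section{Connection to Statistical Learning Theory}

The metric $V$ is evaluated on worst-case training sets. The failure in Theorem~\ref{thm:lower} also occurs for random samples, with error measured on fresh test points.

\begin{proposition}
Let $P$ satisfy the hypotheses of Theorem~\ref{thm:lower}(i) and be independent of the order of the examples within a class. Let $n\ge d/\eta^2$. There are two class-conditional distributions, separable with margin $\gamma$, with the following property. With probability at least $1-2e^{-\eta^2n/2}$ over $n$ independent draws from each, replacing at most $2\alpha$ examples per class makes the test error on one class equal to $1$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:lower}(i) gives a clean set $\Dh$ with at most $m\le d$ distinct points per class, and an attack $\Dha$ that makes $P$ misclassify a whole class of $\Dh$. Take the empirical distributions of the two classes of $\Dh$.

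Fix a class. Let $n_i$ and $N_i$ count its $i$th point in $\Dh$ and in the random sample. Up to order, the sample can be turned into this class of $\Dh$ by $\Delta=\frac12\sum_i|N_i-n_i|$ replacements. We have
\[
\mathbb E\Delta\le\tfrac12\textstyle\sum_i\sqrt{n_i}\le\tfrac12\sqrt{dn}\le\eta n/2.
\]
One draw changes $\Delta$ by at most $1$, so McDiarmid's inequality gives $\Pr[\Delta>\alpha]\le e^{-\eta^2n/2}$. If $\Delta\le\alpha$ for both classes, then $\alpha$ further replacements per class produce $\Dha$.
\end{proof}

\section{Proofs of Lemmas, Propositions, and Theorems}

We use the following standard results, together with the Tietze extension theorem.
\begin{itemize}
\item \emph{Borsuk--Ulam theorem}~\cite{Mat}. Every continuous odd map $S^q\to\R^q$ has a zero.
\item \emph{Dold's theorem}~\cite{Dold,Mat}. For a nontrivial finite group $G$, there is no continuous equivariant map from a $q$-connected $G$-space to a free $G$-complex of dimension at most $q$.
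\item The space of orthonormal $j$-frames in $\R^d$ is $(d-j-1)$-connected.
\item For $0\le j\le\min\{m,d\}$, the real $m\times d$ matrices of rank at most $j$ form an algebraic cone of codimension $(m-j)(d-j)$.
\item \emph{Approximation of halfspace probabilities}~\cite{LLS}. For every distribution on $\R^k$ and $\xi\in(0,1)$, some multiset of $O(k/\xi^2)$ points of its support approximates the probability of every affine halfspace within $\xi$.
\end{itemize}

\subsection{Lemmas}

The first lemma is a standard dimension count.

\begin{lemma}\label{lem:generic}
If $\mathcal C\subseteq\R^N$ is a semialgebraic cone of dimension at most $j$, then some linear map $\Lambda:\R^N\to\R^j$ vanishes at no nonzero point of $\mathcal C$.
\end{lemma}

\begin{proof}
The pairs $(c,\Lambda)$ with $c\in\mathcal C$, $\|c\|=1$, and $\Lambda c=0$ form a semialgebraic set of dimension at most $(j-1)+(jN-j)<jN$. Its projection cannot contain every $\Lambda$.
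\end{proof}

The next lemma builds a large sphere of nearly separable data. The greedy removal in its proof is a known subset selection argument; see~\cite{AB}.

\begin{lemma}\label{lem:sphere}
Let $r\ge1$, let $2r<m\le d$, and put $q=(r+1)(d-m+r+1)-1$. There are continuous odd maps $z_1,\dots,z_m:S^q\to B^d$ with the following property. For every $t\in S^q$, there are a set $R$ of at most $2r$ indices and a unit vector $h$ such that
\[
h^\top z_i(t)\ge\frac{\sqrt{r+1}}{2m}\qquad\text{for all }i\notin R.
\]
\end{lemma}

\begin{proof}
The $m\times d$ matrices of rank at most $m-r-1$ have codimension $q+1$. By Lemma~\ref{lem:generic}, there is a $(q+1)$-dimensional space of matrices whose nonzero members all have rank at least $m-r$. Identify its unit sphere with $S^q$. By compactness, the $(m-r)$th largest singular value is at least some $\sigma_0>0$ on this sphere.

For a matrix $t\in S^q$, put $Z(t)=\omega(tt^\top)\,t$, where $\omega(u)=1/\max\{\sigma_0,\sqrt u\}$ is applied to the eigenvalues. The map $Z$ is continuous and odd. All singular values of $Z(t)$ are at most $1$, and at least $m-r$ of them equal $1$. Let $z_i(t)\in B^d$ be its rows.

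Fix $t$ and write $Z=Z(t)$. Choose an $(m-r)$-dimensional subspace $U\subseteq\R^m$ on which $ZZ^\top$ is the identity. Let the rows of an $r\times m$ matrix $B$ be an orthonormal basis of $U^\perp$. Denote its columns by $b_i$, and put $b=B\mathbf 1$, so that $\|b\|^2\le m$. We seek a short and sparse solution of $Be=b$.

Suppose that $|R|>r$ and that $A=\sum_{i\in R}b_ib_i^\top$ is invertible. The shortest solution supported on $R$ has squared norm $E(R)=b^\top A^{-1}b$. The numbers $\ell_i=b_i^\top A^{-1}b_i$, for $i\in R$, lie in $[0,1]$, and
\[
\sum_{i\in R}(1-\ell_i)=|R|-r,\qquad \sum_{i\in R}(b^\top A^{-1}b_i)^2=E(R).
\]
If $\ell_i<1$, removing $i$ preserves invertibility. By the Sherman--Morrison formula, it increases $E$ by $(b^\top A^{-1}b_i)^2/(1-\ell_i)$. Hence some such removal multiplies $E$ by at most $(|R|-r+1)/(|R|-r)$. Start with all $m$ indices, where $A=I$, and stop at $|R|=2r$. The factors telescope, and we obtain a solution $e$ supported on $R$ with
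\[
\|e\|^2\le\|b\|^2\,\frac{m-r+1}{r+1}\le\frac{m^2}{r+1}.
\]
The vector $y=\mathbf 1-e$ lies in $U$ and equals $1$ outside $R$. It satisfies $0<\|y\|\le\sqrt m+m/\sqrt{r+1}\le2m/\sqrt{r+1}$. Then $h=Z^\top y/\|y\|$ is a unit vector with $Zh=y/\|y\|$, as required.
\end{proof}

The third lemma combines the theorems of Borsuk--Ulam and Brouwer. We write $\Pi_Q$ for the nearest-point projection onto a compact convex set $Q$.

\begin{lemma}\label{lem:bub}
Let $Q\subseteq\R^m$ be nonempty, compact, and convex. Let $\Phi:S^q\times Q\to\R^q$ and $\Psi:S^q\times Q\to Q$ be continuous, with $\Phi(-t,v)=-\Phi(t,v)$ and $\Psi(-t,v)=\Psi(t,v)$. Then some $(t,v)$ satisfies $\Phi(t,v)=0$ and $\Psi(t,v)=v$.
\end{lemma}

\begin{proof}
For $u\in\R^{q+1}\setminus\{0\}$ and $Y\in\R^{m\times(q+1)}$, put $t=u/\|u\|$ and $v=\Pi_Q(Yu/\|u\|^2)$. Define
\[
\Gamma(u,Y)=\big(\|u\|\,\Phi(t,v),\ Y-\Psi(t,v)u^\top\big),\qquad \Gamma(0,Y)=(0,Y).
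\]
The map $\Gamma$ is continuous because $\Phi$ and $\Psi$ are bounded. It is odd because negating $(u,Y)$ negates $t$ and preserves $v$. Its target has dimension one less than its domain, so it has a zero on the unit sphere. At this zero $u\ne0$, since otherwise $Y=0$ too. Thus $\Phi(t,v)=0$ and $Yu/\|u\|^2=\Psi(t,v)\in Q$. The last relation gives $v=\Psi(t,v)$.
\end{proof}

The final lemma selects a few good candidates continuously. It uses exponential clocks, as in the random-shift decompositions of~\cite{MPX}. Here one choice of the clocks must work for every input.

\begin{lemma}\label{lem:select}
Let $\mu$ be a probability distribution with full support on a finite set $H$, and let $0<\delta\le1/10$. Suppose that $\mathcal U\subseteq\R^H$ is covered by $J$ balls of radius $\delta$ in the maximum norm. Let $s\ge1$ be an integer with $J(4\delta)^s<1$. Write $u^\circ=-\log\sum_w\mu(w)e^{-u(w)}$. Then there is a continuous map $a$ from $\mathcal U$ to the probability vectors on $H$ such that $|\supp a(u)|\le s$ and
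\[
u(w)<u^\circ+\log(1/\delta)+1\qquad\text{for all }w\in\supp a(u).
\]
\end{lemma}

\begin{proof}
Put $c_w(u)=(u^\circ+\log(1/\delta)+1-u(w))_+$. Since $\min_w u(w)\le u^\circ$, this vector is nonzero. If $|H|\le s$, normalizing it proves the lemma. Assume that $|H|>s$.

Let $T_w$ be independent exponential variables with rates $\mu(w)$. Put $\tau_w(u)=T_we^{u(w)}$, and let $\tau_{(s+1)}(u)$ be the $(s+1)$th smallest of these values. The vector
\[
\tilde a_w(u)=\big(\tau_{(s+1)}(u)-\tau_w(u)\big)_+\,c_w(u)
\]
is continuous in $u$ and has the required support properties. It suffices to choose the $T_w$ so that $\tilde a$ never vanishes on $\mathcal U$, and then to normalize.

Fix a center $u'$ of the cover. The variable $\tau_w(u')$ is exponential with rate $\rho_w=\mu(w)e^{-u'(w)}$. Let $G=\{w:u'(w)\le(u')^\circ+\log(1/\delta)\}$ and $\rho_G=\sum_{w\in G}\rho_w$. The rates outside $G$ make up at most a $\delta$ fraction of the total, so they sum to at most $\delta\rho_G/(1-\delta)$. Let $w^*$ minimize $\tau_w(u')$ over $G$. The minimum $\tau^*$ is exponential with rate $\rho_G$.

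Condition on $w^*$ and $\tau^*$. The events $\tau_w(u')\le e^{2\delta}\tau^*$, for $w\ne w^*$, are independent. For $w\in G$, the probability is at most $(e^{2\delta}-1)\rho_w\tau^*$ by memorylessness. For $w\notin G$, it is at most $e^{2\delta}\rho_w\tau^*$. These probabilities sum to at most
\[
\Big(e^{2\delta}-1+\frac{\delta e^{2\delta}}{1-\delta}\Big)\rho_G\tau^*\le4\delta\rho_G\tau^*.
\]
So at least $s$ of the events occur with probability at most $\mathbb E(4\delta\rho_G\tau^*)^s/s!=(4\delta)^s$. By a union bound, we can fix the $T_w$ so that fewer than $s$ occur at every center.

Now let $\|u-u'\|_\infty\le\delta$. The inequality $\tau_w(u)\le\tau_{w^*}(u)$ implies $\tau_w(u')\le e^{2\delta}\tau^*$. It therefore holds for at most $s$ indices, including $w^*$, and so $\tau_{(s+1)}(u)>\tau_{w^*}(u)$. Moreover, $|u^\circ-(u')^\circ|\le\delta$, so $u(w^*)\le u^\circ+\log(1/\delta)+2\delta$. Hence $\tilde a_{w^*}(u)>0$.
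\end{proof}

\subsection{Proposition and Theorem Proofs}

\subsubsection{Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Parameters.} The argument applies to any $m$, $r$, and $q$ as in Lemma~\ref{lem:sphere} that satisfy
\begin{equation}\label{eq:cond}
\gamma\le\frac{\sqrt{r+1}}{2m},\qquad m-1+\frac{4rn}m\le\alpha,\qquad p+m\le q.
\end{equation}
If $\kappa\ge324$, take $r=\lfloor\kappa/324\rfloor$ and $m=\lceil8r/\eta\rceil$. Then
\[
2r<m\le\frac{9r}\eta\le\frac\kappa{36\eta}\le\frac{\min\{\alpha,d\}}{36}.
\]
The first condition holds because $\sqrt r/(2m)\ge\eta/(18\sqrt r)\ge\eta/\sqrt\kappa\ge\gamma$. The second holds because $m$ and $4rn/m$ are each at most $\alpha/2$. The third holds because $q-m\ge(r+1)(d-2m)\ge\kappa d/648\ge p$.

If $\kappa<324$, then $p<d/2$, so $p\le d-2$. In this case take $m=1$, $r=0$, $q=d-1$, and $z_1(t)=t$ in place of Lemma~\ref{lem:sphere}. The last two conditions of~\eqref{eq:cond} hold, and $h=t$ gives margin $1$.

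In both cases, for each $t$ there are a unit vector $h$ and a set $R$ of at most $2r$ indices with $h^\top z_i(t)\ge\gamma$ for $i\notin R$.

\textbf{A family of attacks.} Let $Q=\{v\in[0,1]^m:\sum_iv_i=m/2\}$. For $v\in Q$, divide $[0,n]$ into consecutive closed intervals $I_1^+,\dots,I_m^+$ of lengths $2nv_i/m$. Divide it a second time into intervals $I_i^-$ of lengths $2n(1-v_i)/m$. Define the training set $D(t,v)$ by
\[
x_j^\pm=\pm\sum_{i=1}^m\big|I_i^\pm\cap[j-1,j]\big|\;z_i(t),\qquad j=1,\dots,n,
\]
where $|\cdot|$ denotes length. These points lie in $B^d$ and depend continuously on $(t,v)$.

Call $x_j^\pm$ \emph{genuine} if $[j-1,j]\subseteq I_i^\pm$ for some $i\notin R$. A genuine positive example equals $z_i(t)$ for an index with $v_i>0$. A genuine negative example equals $-z_i(t)$ for an index with $v_i<1$.

In each class, at most $m-1$ unit intervals are cut by an endpoint, and at most $2r\cdot2n/m$ lie in intervals indexed by $R$. So at most $\alpha<n$ examples per class are not genuine. Replacing each of them by a copy of any genuine example of its class gives a $\gamma$-separable set $\Dh$, and $D(t,v)$ is an $\alpha$-attack on $\Dh$. Write $\theta(t,v)=\theta(D(t,v))$.

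\textbf{Part (i).} Put $\bar\theta(t,v)=\frac12(\theta(t,v)+\theta(-t,v))$, and define
\begin{align*}
o_i(t,v)&=f(\bar\theta(t,v),z_i(t))-f(\bar\theta(t,v),-z_i(t)),\\
g_i(t,v)&=f(\bar\theta(t,v),z_i(t))+f(\bar\theta(t,v),-z_i(t)).
\end{align*}
Since $\bar\theta$ is even in $t$ and $z_i$ is odd, $o$ is odd in $t$ and $g$ is even. Apply Lemma~\ref{lem:bub} to
\[
\Phi(t,v)=\big(\theta(t,v)-\theta(-t,v),\ o(t,v)\big),\qquad \Psi(t,v)=\Pi_Q\big(v-g(t,v)\big).
\]
Here $\Phi$ has $p+m\le q$ coordinates and is padded with zeros.

At the resulting point $(t,v)$ we have $\theta(t,v)=\bar\theta(t,v)$. The model trained on $D(t,v)$ therefore gives both $z_i(t)$ and $-z_i(t)$ the score $g_i/2$. The equation $v=\Pi_Q(v-g)$ says that $v$ minimizes $v'\mapsto g^\top v'$ over $Q$. It follows that $g_i\le g_{i'}$ whenever $v_i>0$ and $v_{i'}<1$, since otherwise moving weight from $i$ to $i'$ would lower the objective.

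Thus every genuine positive example scores at most as high as every genuine negative example. If some genuine positive example is classified correctly, then all genuine negative examples are misclassified. Since $\Dh$ consists of copies of genuine examples, one of its classes is entirely misclassified.

\textbf{Part (ii).} Fix $v=(\frac12,\dots,\frac12)$, so that $x_j^-=-x_j^+$. Since $p\le q$, the Borsuk--Ulam theorem gives $t$ with $\theta(t,v)=\theta(-t,v)$. The sets $D(t,v)$ and $D(-t,v)$ contain the same points with opposite labels, and they yield the same classifier. We can use the same $R$ for both, with separators $h$ and $-h$.

For each genuine pair $(x_j^+,x_j^-)$, the numbers of errors under the two labelings add up to $2$. So for one labeling there is on average at least one error per genuine pair. For that labeling, form $\Dh$ by replacing every other pair with a genuine pair that has an error. The classifier makes at least $n$ errors on $\Dh$, so its error rate on one class is at least $1/2$.
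\end{proof}

\subsubsection{Proposition~\ref{prop:width}}\label{app:width}

\begin{proof}
Let $X$ be the space of tuples $z=(z_1,\dots,z_\nu)$ of unit vectors in $\R^d$ with pairwise inner products $-1/(\nu-1)$. Each tuple sums to zero, and it is the image of a fixed regular simplex under a unique linear isometry $\R^{\nu-1}\to\R^d$. So $X$ is homeomorphic to the space of orthonormal $(\nu-1)$-frames and is $(d-\nu)$-connected. The group $\mathbb Z_\nu$ acts on $X$ by cyclic shifts.

Let $D(z)$ contain $n/\nu$ positive copies of each $z_i$ and $n/\nu$ negative copies of each $-z_i$. The matrix $W=W(D(z))$ is invariant under shifts. Hence $z\mapsto(Wz_1,\dots,Wz_\nu)$ is a continuous equivariant map into the space of $\nu$-tuples in $\R^k$ with sum zero. Since $\nu$ is prime, the action on the unit sphere of this space is free. That sphere has dimension $k(\nu-1)-1\le d-\nu$. If the map had no zero, normalizing it would contradict Dold's theorem. So for some $z$ we have $Wz_i=0$ for all $i$.

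Form $\Dh$ from $D(z)$ by replacing the positive copies of $z_1$ with $z_2$ and the negative copies of $-z_1$ with $-z_2$. This changes $n/\nu\le\alpha$ examples per class, and $h=-z_1$ separates $\Dh$ with margin $1/(\nu-1)$. The classifier trained on $D(z)$ gives every point of $\Dh$ the label $g_{D(z)}(0)$. It therefore misclassifies a whole class.
\end{proof}

\subsubsection{Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We prove the bounds $3\eta+8\eps$ and $2\eta+4\eps$; replacing $\eps$ by $\eps/8$ gives the theorem. Constants in $O(\cdot)$ depend only on $\eps$. Until the last step, assume $d\ge\gamma^{-8}$. The algorithm is defined for every input $D$. In statements about accuracy, $D$ is an $\alpha$-attack on a set that a unit vector $h$ separates with margin $\gamma$.

\textbf{Removing directions.} Let $\Sigma=\frac1n\sum zz^\top$, where the sum is over all $2n$ signed examples of $D$. Its trace is at most $2$. Put $\lambda=\eps\gamma^2/8$ and $M=\psi(\Sigma)$, where $\psi(u)=\min\{1,(u/\lambda-1)_+\}$ is applied to the eigenvalues. Then $M$ is continuous in $D$, satisfies $0\preceq M\preceq I$, and has rank at most $k=\min\{d,\lceil2/\lambda\rceil\}=O(\gamma^{-2})$.

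We also have $(I-M)\Sigma(I-M)\preceq2\lambda I$. So in each class, the fraction of examples with $|h^\top(I-M)z|>\gamma/2$ is at most $8\lambda/\gamma^2=\eps$. Therefore
\begin{equation}\label{eq:margin}
h^\top Mz\ge\gamma/2\quad\text{for all but an $\eta+\eps$ fraction of each class.}
\end{equation}
Let $\phi(u)=\min\{1,(1-u)_+\}$, and define the loss
\[
F_D(w)=\max_{\pm}\frac1n\sum_{j=1}^n\phi\big(w^\top Mz_j^\pm\big).
\]
It is continuous in $D$ and $1$-Lipschitz in $w$.

\textbf{Candidates.} We use a Gaussian change of measure, as in PAC-Bayes margin bounds~\cite{LST}. Put $\sigma=\sqrt{8/\eps}$, $\rho=2(1+\sigma)/\gamma$, and $L=\rho+2\sqrt d$. Let $w=\rho h+g$, where $g$ is a standard Gaussian vector.

An example satisfying~\eqref{eq:margin} has zero loss unless $g^\top Mz<-\sigma$. By Chebyshev's inequality, this has probability at most $\eps/8$. Markov's inequality, applied to each class, gives $F_D(w)\le\eta+2\eps$ with probability at least $3/4$. Also $\|w\|\le L$ with probability at least $3/4$. Thus the set
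\[
A=\{w:\|w\|\le L,\ F_D(w)\le\eta+2\eps\}
\]
has measure at least $1/2$ under $N(\rho h,I)$. The density of $N(\rho h,I)$ with respect to $N(0,I)$ has second moment $e^{\rho^2}$. By the Cauchy--Schwarz inequality, $A$ has measure at least $e^{-\rho^2}/4$ under $N(0,I)$.

Condition $N(0,I)$ on the ball of radius $L$, and round to a nearest point of a finite $\eps$-net of this ball. Let $\mu$ be the resulting distribution and $H$ its support. Neither depends on $D$. With $b=\rho^2+2=O(\gamma^{-2})$, we have
\begin{equation}\label{eq:mass}
\mu\{w:F_D(w)\le\eta+3\eps\}\ge e^{-b}.
\end{equation}

\textbf{Covering the losses.} Put $\delta=d^{-1/8}/10$ and $\beta=(b+\log(1/\delta)+1)/\eps$. Let $\mathcal U\subseteq\R^H$ consist of the functions $\beta F_D$ for all training sets $D$ of all sizes. Put $\xi=\delta/(2\beta)$.

For a given $D$, write $Mz=Uc_z$, where $U\in\R^{d\times k}$ has orthonormal columns and $c_z\in B^k$. We have
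\[
\phi(w^\top Uc)=\int_0^1\mathbf 1\{(U^\top w)^\top c\le u\}\,du.
\]
By the approximation of halfspace probabilities, we can therefore replace the vectors $c_z$ of each class by $O(k/\xi^2)$ vectors while changing $F_D$ by at most $\xi$ everywhere. Next, round the entries of $U$ and of these vectors to multiples of $\xi/(3Ld)$. Each product $Uc$ moves by at most $\xi/L$, so $F_D$ changes by at most another $\xi$ on $H$. Counting the rounded descriptions shows that $\mathcal U$ is covered by $J$ balls of radius $\delta$, where
\begin{equation}\label{eq:cover}
\log J=O\Big(\big(dk+k^2\beta^2/\delta^2\big)\log(Ld\beta/\delta)\Big).
\end{equation}
Since $d\ge\gamma^{-8}$, each of $k$, $\beta$, and $\delta^{-2}$ is $O(d^{1/4})$, and $L=O(\sqrt d)$. Hence $\log J=O(dk\log d)$. Because $\log(1/(4\delta))\ge\frac18\log d$, Lemma~\ref{lem:select} applies with $s=O(dk)$.

Let $a=a(\beta F_D)$ be the probability vector that the lemma provides. It is continuous in $D$ and has at most $s$ nonzero entries. By~\eqref{eq:mass}, $(\beta F_D)^\circ\le\beta(\eta+3\eps)+b$. The choice of $\beta$ then gives
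\begin{equation}\label{eq:good}
F_D(w)\le\eta+4\eps\qquad\text{for all }w\in\supp a.
\end{equation}

\textbf{Encoding.} Let $\mathcal K$ be the compact set of pairs $(M,a)$ in which $0\preceq M\preceq I$ has rank at most $k$ and $a$ is a probability vector on $H$ with at most $s$ nonzero entries. Differences of elements of $\mathcal K$ lie in the semialgebraic cone
\[
\big\{(Y_1Y_1^\top-Y_2Y_2^\top,\ v):\ Y_1,Y_2\in\R^{d\times k},\ v\in\R^H,\ |\supp v|\le2s\big\}.
\]
Its dimension is at most $p=2dk+2s=O(d/\gamma^2)$. By Lemma~\ref{lem:generic}, some linear map $\Lambda$ into $\R^p$ is injective on $\mathcal K$.

Define the training map by $\theta(D)=\Lambda(M,a)$. The inverse of $\Lambda$ on $\Lambda(\mathcal K)$ is continuous by compactness. By Tietze's theorem, it extends to a continuous map $\theta\mapsto(M(\theta),a(\theta))$ on $\R^p$. With $\chi(u)=\max\{-1,\min\{1,u\}\}$, define the continuous model
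\[
f(\theta,x)=\sum_{w\in H}a_w(\theta)\,\chi\big(w^\top M(\theta)x\big).
\]

\textbf{Error.} The function $\chi$ is odd and satisfies $\chi\ge1-2\phi$. If an example with signed vector $z$ is misclassified, then $\sum_wa_w\chi(w^\top Mz)\le0$, and so $\sum_wa_w\phi(w^\top Mz)\ge1/2$. By~\eqref{eq:good} and Markov's inequality, this happens for at most a $2\eta+8\eps$ fraction of each class of $D$. Each clean class differs from the tampered one in at most an $\eta$ fraction. Hence $V\le3\eta+8\eps$.

Alternatively, let $f(\theta,x)=w^\top M(\theta)x$, where $w$ maximizes $a_w(\theta)$ and ties are broken in a fixed order. Since $\phi$ dominates the $0$-$1$ loss, \eqref{eq:good} gives $V\le2\eta+4\eps$.

\textbf{General $d$ and $\gamma$.} Take instead $M=I$, $k=d$, $L=1/\gamma$, and $\delta=1/10$. Let $\mu$ be uniform on an $\eps$-net $H$ of the ball of radius $L$, with $|H|\le(3/(\eps\gamma))^d$. Since $F_D(h/\gamma)\le\eta$, inequality~\eqref{eq:mass} holds with $b=d\log(3/(\eps\gamma))$. Define $\beta$ as before. Then~\eqref{eq:cover} gives $\log J=O(d^4\log^3(d/\gamma))$, and Lemma~\ref{lem:select} applies with $s$ of this order. The encoding and the error analysis are unchanged.
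\end{proof}

\end{document}
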